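# Restricted-Step Shrinkage Finds the Signal: Fast and Adaptive Recovery from Gaussian 1-bit Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract**—In 1-bit *compressive sensing* (CS), a sparse signal is estimated from the signs of $M$ linear measurements. The cluster points of the *restricted-step shrinkage* (RSS) subroutine of Laska, Wen, Yin, and Baraniuk are known to be stationary for a non-convex program, which guarantees neither speed nor accuracy. In this paper we prove both, for Gaussian measurements and the quadratic penalty formulation. For a penalty that is not too large, and from every starting point below an explicit objective level, the iterates approach a ball around the true signal at a dimension-free linear rate. With a new continuation schedule, $O(\log M)$ iterations recover, with high probability, every $K$-sparse unit vector in $\mathbb R^N$ to error $O\big(\frac KM\log\frac{e(N+M)}K\big)$. The guarantee extends to arbitrary unit vectors and to noise added before quantization, and the algorithm is given neither $K$ nor the noise level. It removes a logarithmic factor from both the measurement bound and the model-error bound known for binary iterative hard thresholding.

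**Index Terms**—1-bit compressive sensing, trust-region algorithms, continuation, linear convergence, instance optimality

## I. INTRODUCTION

A converter can sample quickly or finely, but it is expensive to do both. *Compressive sensing* (CS) eases this tension by exploiting sparsity to take fewer samples [1]. The 1-bit CS framework goes further and keeps only the sign of each sample [2]. The burden then moves to the decoder. Because signs carry no scale, the decoder searches over the unit sphere, and the search is not convex.

Laska, Wen, Yin, and Baraniuk [3] designed the *restricted-step shrinkage* (RSS) algorithm for this search. Its subroutine, RSS-inner, takes soft-thresholded gradient steps on the sphere and sets their length by a trust-region ratio test. The main theorem of [3] says that, if the shrinkage never returns zero, every cluster point of RSS-inner is stationary. It gives no bound on the number of iterations, and it does not relate the stationary point to the signal.

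In this paper, we supply both for Gaussian measurements and the quadratic penalty formulation of RSS. First, we show that RSS-inner, with a moderate penalty and any start below an explicit objective level, converges linearly to a neighborhood of the true signal. Second, we give an outer loop that raises the penalty only after verifying that the sign violations are small. With probability at least $1-1/(N+M)$, for all unit vectors $x^\star\in\mathbb R^N$ and all noise vectors $\omega$, its output from the signs of $\Phi x^\star+\omega$ obeys

$$\|\hat x-x^\star\|_2\le C\min_{1\le K\le N}\Big\{\frac KM\log\frac{e(N+M)}K+\frac{\sigma_K(x^\star)}{\sqrt K}\Big\}+C\|\omega\|_2^{2/3}.\tag{1}$$

Here $\Phi$ is the $M\times N$ measurement matrix, with entries of variance $1/M$, and $\sigma_K$ is the best $K$-term approximation error in $\ell_1$.

This guarantee has three main features. It costs $O(\log M)$ multiplications by $\Phi$ and $\Phi^\top$. It needs no knowledge of the sparsity or the noise. Finally, it is sharper than the published bounds for binary iterative hard thresholding, which to our knowledge are the best for a fast decoder in this model.

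Section II fixes notation. Sections III and IV review earlier recovery and convergence results. Section V states the algorithm and the main theorems, and Section VI shows that two of their features cannot be improved. Section VII discusses what remains open. The proofs are in the appendices.

## II. TERMINOLOGY

A *unit vector* has $\ell_2$-norm one. We write $t_\pm=\max\{\pm t,0\}$, element-wise for vectors, and $\log_+t=(\log t)_+$. We set $\operatorname{sgn}(0)=1$. The matrix $\Phi_I$ consists of the rows of $\Phi$ indexed by $I$, and $e_j$ is the $j$-th coordinate vector. We assume $N\ge2$ and put $n=N+M$. For real $k>0$, let

$$\|u\|_{(k)}=\|u\|_2+\frac{\|u\|_1}{\sqrt k},\qquad \epsilon(k)=\frac kM\Big(1+\log_+\frac nk\Big).$$

The function $\epsilon$ is continuous and strictly increasing. It satisfies $\epsilon(k)\ge k/M$, and $\epsilon(tk)\le t\epsilon(k)$ for $t\ge1$. Unless stated otherwise, $C$ and $c$ are positive absolute constants whose values may change from line to line.

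## III. BACKGROUND ON 1-BIT COMPRESSIVE SENSING

### A. The recovery problem

Throughout, $\Phi\in\mathbb R^{M\times N}$ has independent $\mathcal N(0,1/M)$ entries, the signal $x^\star$ is a unit vector, and $y\in\{\pm1\}^M$ is the vector of observed signs. Let $A=\operatorname{diag}(y)\Phi$. The quadratic penalty formulation [2], [3, App. A] is

$$\min_{\|x\|_2=1}\ \zeta_\mu(x)=\|x\|_1+\mu f(x),\qquad f(x)=\tfrac12\|(Ax)_-\|_2^2.\tag{2}$$

A unit vector $x$ is *stationary* for (2) if $p+\mu\nabla f(x)$ is a multiple of $x$ for some $p\in\partial\|x\|_1$.

For an integer $1\le K\le N$, we measure the difficulty of an instance by

$$E_K=\epsilon(K)+\frac{\sigma_K(x^\star)}{\sqrt K}+\nu,\qquad \nu=\|(Ax^\star)_-\|_2^{2/3}.\tag{3}$$

If $y=\operatorname{sgn}(\Phi x^\star+\omega)$, then $(Ax^\star)_-\le|\omega|$ element-wise, so $\nu\le\|\omega\|_2^{2/3}$. For a $K$-sparse signal without noise, $E_K=\frac KM\log\frac{en}K$.

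### B. Known guarantees

Jacques et al. [4] showed that any $K$-sparse unit vector consistent with noiseless signs has error of order $K/M$, up to a logarithm. They also gave a lower bound of order $K/(M+K^{3/2})$ on the worst-case error. The linear program of Plan and Vershynin [5] was the first tractable decoder with an error bound, of order $(K/M)^{1/5}$ up to logarithms.

The strongest results for fast algorithms concern *binary iterative hard thresholding* (BIHT). After the work of Friedlander et al. [6], Matsumoto and Mazumdar [7] proved that normalized BIHT recovers all $K$-sparse signals to error $\rho$ when

$$M\ge C\,\frac K\rho\,\log\frac{eN}{K\rho}\,\sqrt{\log\frac e\rho}.\tag{4}$$

Mazumdar and Mukherjee [8] obtained the same bound without normalization. Chen and Maleki [9] extended the analysis of normalized BIHT to arbitrary signals, at the price of an error term $t\log(1/t)$ for small $t=\sigma_K(x^\star)/\sqrt K$. These algorithms all take $K$ as an input. For the class $\|x^\star\|_1\le\sqrt{K_0}$, projected gradient descent attains error $(K_0/M)^{1/3}$ [10], and this is optimal for Gaussian measurements [11], both up to logarithms.

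## IV. BACKGROUND ON RESTRICTED-STEP ALGORITHMS

Since [3], convergence theory for problems such as (2) has advanced through the Kurdyka–Łojasiewicz inequality. It yields convergence of the whole sequence for a broad class of descent methods [12]. Chen, Pan, and Qi [13] recently showed that its exponent can be taken to be $3/4$ for piecewise linear-quadratic functions on the sphere, a class that contains $\zeta_\mu$. The resulting rates are asymptotic, have instance-dependent constants, and describe convergence to an unspecified stationary point.

We instead follow the analysis of optimization up to statistical accuracy due to Agarwal, Negahban, and Wainwright [14], and especially the continuation analyses of Xiao and Zhang [15] and Wang, Liu, and Zhang [16]. Those works assume restricted strong convexity, which is unavailable here. At distance $\theta$ from the signal, $f$ has size $\theta^3$, so its curvature fades as the iterates improve.

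Our main observation is that the *upper* curvature along the steps of RSS fades at the same rate, and that the ratio test tracks it. Each scale $\theta$ therefore costs a bounded number of iterations. Adaptive steps are known to give nearly linear convergence at other degenerate minima [17]. Our count of unsuccessful iterations follows a standard trust-region argument [18]. Our use of hyperplanes that separate two points with a margin follows the literature on random tessellations [19], [20].

## V. THE RSS ALGORITHM WITH VERIFIED CONTINUATION

### A. Quadratic penalty loop (RSS-outer)

The outer loop has two parameters, a small number $\alpha>0$ and a stage length $P$. Let $k_0$ solve $\epsilon(k_0)=\alpha$, and define

$$k_j=2^{-j}k_0,\qquad \theta_j=\epsilon(k_j)/\alpha,\qquad \mu_j=\sqrt{k_j}/\theta_j^2.\tag{5}$$

Stage $j$ aims for accuracy of order $\theta_j$. The schedule depends only on $M$, $N$, and $\alpha$.

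> **Algorithm 1: RSS-outer with verification**
>
> **S0 Initialize.** Take any unit vector $u$ with $\|u\|_1\le\max\{1,\mu_0/10\}$, for instance $e_1$. Let $\hat x$ be whichever of $\pm u$ has the smaller value of $f$. Set $j=0$.
>
> **S1 Descend.** Replace $\hat x$ by the result of $P$ iterations of RSS-inner with $\mu=\mu_j$, $x^0=\hat x$, and $\tau^0=\mu_j\theta_j$.
>
> **S2 Verify.** If $f(\hat x)>\theta_j^3/8$ or $k_j\le1$, return $\hat x$. Otherwise increase $j$ by one and go to S1.

### B. Restricted-step subroutine (RSS-inner)

Fix parameters $0<\eta_1\le\eta_2<1$ and $0<\gamma_1\le\gamma_2<1<\gamma_3\le\gamma_4$. Let $\mathcal S(w)$ be the shrinkage of $w$, with entries $\operatorname{sgn}(w_i)(|w_i|-1)_+$.

> **Algorithm 2: RSS-inner [3]**
>
> Given a unit vector $x^0$ and $\tau^0>0$, repeat the following for $s=0,1,\dots$
>
> **S1 Trial point.** Let $w=\tau^sx^s-\mu\nabla f(x^s)$. If $\mathcal S(w)\ne0$, set $z^s=\mathcal S(w)/\|\mathcal S(w)\|_2$. Otherwise set $z^s=\operatorname{sgn}(w_i)e_i$, where $i$ maximizes $|w_i|$.
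>
> **S2 Ratio test.** Compute
> $$\delta_s=\|x^s\|_1-\|z^s\|_1-\mu\langle\nabla f(x^s),z^s-x^s\rangle,\qquad R_s=\frac{\zeta_\mu(x^s)-\zeta_\mu(z^s)}{\delta_s}.$$
> If $R_s\ge\eta_1$, the iteration is *successful* and $x^{s+1}=z^s$. Otherwise $x^{s+1}=x^s$.
>
> **S3 Step update.** Choose $\tau^{s+1}/\tau^s$ in $[\gamma_1,\gamma_2]$ if $R_s\ge\eta_2$, in $[\gamma_2,1]$ if $\eta_1\le R_s<\eta_2$, and in $[\gamma_3,\gamma_4]$ if $R_s<\eta_1$.

We add two conventions to the description in [3]. We set $R_s=1$ when $z^s=x^s$, and we bound the growth of $\tau$ after a failure by the factor $\gamma_4$. Each iteration needs one multiplication by $\Phi$ and at most one by $\Phi^\top$.

### C. Convergence

Appendix A defines events $\Omega_1\subseteq\Omega_2\subseteq\dots\subseteq\Omega_N$ that depend only on the Gaussian matrix $\Phi$ and satisfy

$$\mathbb P(\Omega_K)\ge1-\Big(\frac K{en}\Big)^K.$$

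On $\Omega_K$, both theorems hold simultaneously for all unit vectors $x^\star$ and all $y\in\{\pm1\}^M$.

**Theorem 1.** *Let $0<\xi<1/2$. There are constants $\alpha_0,C>0$, depending only on $\xi$ and the parameters of Algorithm 2, such that the following holds on $\Omega_K$. Suppose that $\epsilon(\mu^2)\le\alpha_0$ and that the unit vector $x^0$ satisfies*

$$\zeta_\mu(x^0)\le(\tfrac12-\xi)\mu.\tag{6}$$

*Then for every $\tau^0>0$ and $s\ge0$, the iterates of RSS-inner on (2) satisfy*

$$\|x^s-x^\star\|_2\le C\max\Big\{\frac{\tau^0}\mu,\frac\mu{\tau^0}\Big\}e^{-s/C}+C\Big(E_K+\frac{K^{1/4}}{\sqrt\mu}\Big).\tag{7}$$

*Moreover, every stationary point of (2) that satisfies (6) lies within $C(E_K+K^{1/4}/\sqrt\mu)$ of $x^\star$.*

The shrinkage is allowed to vanish. Condition (6) requires no prior estimate of the signal. For example, if $\mu^2\ge K$ and $u$ is any unit vector with $\|u\|_1\le\mu/10$, then one of $\pm u$ satisfies (6) with $\xi=1/10$; see (16) below.

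The term $K^{1/4}/\sqrt\mu$ accounts for the bias of a fixed penalty. Continuation removes it.

**Theorem 2.** *There are constants $\alpha_0,P_0>0$, depending only on the parameters of Algorithm 2, such that the following holds for $\alpha\le\alpha_0$ and $P\ge P_0$. Algorithm 1 performs at most $P(2+\log_2M)$ iterations of RSS-inner. On $\Omega_K$, its output satisfies*

$$\|\hat x-x^\star\|_2+\frac1M\big|\{i:(A\hat x)_i<0\}\big|\le C\alpha^{-3}E_K.\tag{8}$$

*The same bound holds for every iterate computed after the first $3P\log_+(1/E_K)$ iterations.*

The algorithm does not depend on $K$, so on $\Omega_1$ we may minimize (8) over $K$. With $\alpha=\alpha_0$ this gives (1). In comparison with Section III-B:

- For noiseless $K$-sparse signals, $M\ge C\frac K\rho\log\frac{eN}{K\rho}$ measurements give error $\rho\le1$. This removes the last factor of (4).
- The model error is $O(t)$ with $t=\sigma_K(x^\star)/\sqrt K$, in place of the $O(t\log(1/t))$ of [9].
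- For noiseless signals with $\|x^\star\|_1\le\sqrt{K_0}$, inserting $\sigma_K\le\sqrt{K_0}$ in (1) and optimizing $K$ gives error $O((K_0\log n/M)^{1/3})$. The optimal exponent is thus attained without knowing $K_0$.

The proofs proceed scale by scale. At scale $\theta$, we first show that the ratio test is passed whenever $\tau\ge C\mu\theta$. We then show that a successful step with $\tau\le C\mu\theta$ removes a fixed fraction of the objective gap. Finally, step S2 of Algorithm 1 keeps the later stages from undoing this progress. The details are in Appendix B.

## VI. LIMITS OF THE GUARANTEES

The level $1/2$ in (6) cannot be raised in general, and the noise exponent $2/3$ in (1) cannot be improved by any decoder.

**Proposition 1.**

1) *Let $\eta_1>1/4$, $x^\star=e_1$, and $y=\operatorname{sgn}(\Phi e_1)$. Suppose that $\mu\to\infty$ and $\mu^2\log n/M\to0$. With probability tending to one, $\zeta_\mu(-e_1)=(\frac12+o(1))\mu$, and RSS-inner started at $-e_1$ never moves.*

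2) *Let $K\ge2$ and $\epsilon(K)\le\rho\le1/3$. On $\Omega_K$, for any two $K$-sparse unit vectors $x^\star,x'$ at distance $\rho$, there is $\omega$ with $\|\omega\|_2\le C\rho^{3/2}$ and $\operatorname{sgn}(\Phi x'+\omega)=\operatorname{sgn}(\Phi x^\star)$.*

The proof is in Appendix B-D.

## VII. DISCUSSION

We have shown that, for Gaussian measurements, RSS with a quadratic penalty and verified continuation recovers the signal in logarithmically many iterations, with an error that adapts to the signal and the noise.

These stronger conclusions use more structure than [3], whose theorem allows any $f$ with a Lipschitz gradient and any starting point. We prove that the iterates enter and remain in a ball around the signal. We do not prove that they reach a global minimizer or become exactly consistent. The constants are not optimized, and we report no experiments. Normalized BIHT keeps two advantages: it needs only doubly logarithmically many iterations [7], and it has better guarantees against adversarial flips of large measurements [21].

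Two questions remain. Does Theorem 2 extend to the augmented Lagrangian loop of [3]? Does it extend to structured matrices that admit fast multiplication?

## APPENDIX A: PROPERTIES OF GAUSSIAN MEASUREMENTS

Write the rows of $\Phi$ as $a_i^\top/\sqrt M$. Fix $K$, and abbreviate $E=E_K$ and $\sigma=\sigma_K(x^\star)$.

For an integer $1\le\ell\le M$, put $H=M\epsilon(\ell)=\ell\log(en/\ell)$. For each support of size $\min\{\ell,N\}$, fix an $\ell/(2M)$-net of the unit vectors on that support, with at most $(5M/\ell)^\ell$ points. The union $\mathcal N_\ell$ of these nets has at most $e^{3H}$ points.

We use two elementary facts. First, sorting the entries of $u$ by magnitude and cutting them into blocks of length $\ell$ gives $u=\sum_ju_j$, where each $u_j$ is $\ell$-sparse and $\sum_j\|u_j\|_2\le\|u\|_{(\ell)}$ [1].

Second, if $x$ is a unit vector with $\sigma_K(x)\le b$ and $2K\le\ell\le M$, then some $v\in\mathcal N_\ell$ satisfies

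$$\|x-v\|_{(\ell)}\le6b/\sqrt\ell+\epsilon(\ell).\tag{9}$$

To see this, let $x'$ keep the $\ell$ largest entries of $x$. Then $\|x-x'\|_1\le b$ and $\|x-x'\|_\infty\le2b/\ell$, so $\|x-x'\|_2\le b\sqrt{2/\ell}$. Choose $v$ on the same support within $\ell/(2M)$ of $x'/\|x'\|_2$. Then $\|x'-v\|_{(\ell)}\le2\|x'-v\|_2\le2b\sqrt{2/\ell}+\ell/M$, and (9) follows.

Part 1 of the next lemma says that rows nearly orthogonal to one sparse vector carry little energy in any sparse direction. Its proof avoids a union bound over sets of rows, which would cost a logarithm.

**Lemma 1.** *There is an event $\Omega_K$ of probability at least $1-(K/(en))^K$ on which the following hold for every integer $\ell\in[K,M]$.*

1) *For all $v\in\mathcal N_\ell$, $I\subseteq\{1,\dots,M\}$, and $u\in\mathbb R^N$, with $q=\epsilon(\ell)+\|\Phi_Iv\|_2^{2/3}$,*
$$|I|\le CqM,\qquad\|\Phi_Iu\|_2\le C\sqrt q\,\|u\|_{(\ell)}.$$

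2) *If $v,v'\in\mathcal N_\ell$ and $r=\|v-v'\|_2\ge C\epsilon(\ell)$, then at least $crM$ indices satisfy $r\le\langle a_i,v\rangle\le2r$ and $\langle a_i,v'\rangle\le-r$.*

3) *If $\epsilon(\ell)\le1$, then for all $u,u'\in\mathbb R^N$,*
$$|\langle\Phi u,\Phi u'\rangle-\langle u,u'\rangle|\le C\sqrt{\epsilon(\ell)}\,\|u\|_{(\ell)}\|u'\|_{(\ell)}.$$

*Proof:* 1) Fix $u,v\in\mathcal N_\ell$ and $t>0$, and let

$$X_i=\Big(1+\tfrac14\langle a_i,u\rangle^2-|\langle a_i,v\rangle|/t\Big)_+.$$

Put $Z=\langle a_i,v\rangle$. Then $\langle a_i,u\rangle^2\le Z^2+Z'^2$ for a standard normal $Z'$ independent of $Z$. Hence

$$\mathbb Ee^{X_i}\le1+e\,\mathbb Ee^{Z'^2/4}\,\mathbb Ee^{Z^2/4-|Z|/t}\le1+e\sqrt2\,\frac{2t}{\sqrt{2\pi}}\le1+4t.$$

By Markov's inequality, $\sum_iX_i\le14tM$ except with probability $e^{-10tM}$. A union bound over $u$, $v$, and all positive integer multiples $t$ of $\epsilon(\ell)$ has failure probability at most $e^{6H}\sum_{j\ge1}e^{-10jH}\le e^{-3H}$. Outside this event, for every $I$,

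$$\frac{|I|}M+\frac14\|\Phi_Iu\|_2^2\le14t+\frac1{Mt}\sum_{i\in I}|\langle a_i,v\rangle|\le14t+\frac{|I|}{2M}+\frac{\|\Phi_Iv\|_2^2}{2t^2}.$$

Choosing $t\in[q,2q]$ gives $|I|/(2M)+\frac14\|\Phi_Iu\|_2^2\le29q$. The nets have mesh at most $1/2$, so the bound on $\|\Phi_Iu\|_2$ extends to all $\ell$-sparse unit vectors at the cost of a factor 2. The block decomposition extends it to all $u$.

2) Let $\phi$ be the angle between $v$ and $v'$. Write $\langle a_i,v\rangle=Z$ and $\langle a_i,v'\rangle=Z\cos\phi+Z'\sin\phi$ with $Z,Z'$ independent. Since $r\le2$, the event $\{r\le Z\le2r,\ Z'\le-5\}$ has probability at least $c'r$.

This event implies $\langle a_i,v'\rangle\le-r$. If $\phi\le\pi/2$, this follows from $\sin\phi\ge r/\sqrt2$. If $\phi>\pi/2$, it follows from $\langle a_i,v'\rangle\le-r(|\cos\phi|+\sin\phi)$. By Chernoff's bound, the event occurs for fewer than $c'rM/2$ indices with probability at most $e^{-c'rM/8}\le e^{-9H}$. The union bound over pairs has failure probability at most $e^{-3H}$.

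3) The singular values of a fixed set of $m$ columns of $\Phi$ lie within $(\sqrt m+t)/\sqrt M$ of 1, except with probability $2e^{-t^2/2}$ [22]. Take $m=\min\{2\ell,N\}$ and $t^2=10H$. There are at most $e^{2H}$ such sets. Thus the claim holds for $\ell$-sparse $u,u'$ except with probability $2e^{-3H}$, and the block decomposition gives the general case.

Let $\Omega_K$ be the event that all three statements hold for all $\ell\in[K,M]$. Since $H\ge\max\{\log(en),M\epsilon(K)\}$, its complement has probability at most $4M(en)^{-2}e^{-M\epsilon(K)}\le(K/(en))^K$. $\square$

From here through the proof of Theorem 2 we work on $\Omega_K$, and all arguments are deterministic. Let

$$I(x)=\{i:(Ax)_i<0\},\qquad Q(x)=\langle(Ax)_-,(Ax^\star)_+\rangle\ge0.$$

The next two lemmas bound the violated constraints from above and from below.

**Lemma 2.** *Let $k\ge K$, $\epsilon(k)\le1/3$, and $\rho\ge\epsilon(k)+E$. If $\|x-x^\star\|_{(k)}\le\rho$, then*

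$$|I(x)|\le C\rho M,\qquad f(x)\le C\rho^3,\qquad\|\Phi_{I(x)}u\|_2\le C\sqrt\rho\,\|u\|_{(k)}\ \text{ for all }u.$$

*Proof:* Let $I=I(x)$, $h=x-x^\star$, and $\ell=\lceil2k\rceil\le3k\le M$. By (9), some $v\in\mathcal N_\ell$ has $\|x^\star-v\|_{(\ell)}\le6\rho$. For $i\in I$, either $(Ax^\star)_i<0$ or $0\le(Ax^\star)_i\le|(\Phi h)_i|$. Therefore $\|\Phi_Ix^\star\|_2\le\nu^{3/2}+\|\Phi_Ih\|_2$.

With $q$ as in Lemma 1, part 1 of that lemma now gives

$$\|\Phi_Iv\|_2\le\nu^{3/2}+\|\Phi_Ih\|_2+\|\Phi_I(x^\star-v)\|_2\le\rho^{3/2}+C\sqrt q\,\rho.$$

Thus $q\le4\rho+Cq^{1/3}\rho^{2/3}$, and so $q\le C\rho$. This proves the first and third claims. The second follows from $\|(Ax)_-\|_2\le\nu^{3/2}+\|\Phi_Ih\|_2$. $\square$

**Lemma 3.** *There is an absolute constant $c_1>0$ with the following property. Let $x$ be a unit vector, $r=\|x-x^\star\|_2$, and $k\ge K$. If $\|x-x^\star\|_1\le\sqrt k\,r$ and $\epsilon(k)+E\le c_1r$, then $f(x)\ge c_1r^3$ and $Q(x)\ge c_1r^3$.*

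*Proof:* Let $\beta$ be a small absolute constant, require $c_1\le\beta^3/2$, and put $\ell=\lceil k/\beta^2\rceil$. Then $\epsilon(\ell)\le\beta r\le1$, and $2K\le\ell\le M$. Both $\sigma_K(x^\star)$ and $\sigma_K(x)$ are at most $2\sqrt k\,r$. By (9), there are $v,v'\in\mathcal N_\ell$ with

$$\|x^\star-v\|_{(\ell)}\le13\beta r,\qquad\|x-v'\|_{(\ell)}\le13\beta r.$$

For small $\beta$ we have $\|v-v'\|_2\in[r/2,2r]$, and Lemma 1(2) gives a set $I$ of at least $crM$ indices. On this set $|\langle a_i,v\rangle|\le4r$, so Lemma 1(1) yields $\|\Phi_Iv\|_2^2\le16r^2|I|/M\le Cr^2q$. Hence $q\le r+C(r^2q)^{1/3}$, and so $q\le Cr$. Applying Lemma 1(1) again,

$$\|\Phi_I(x^\star-v)\|_2^2+\|\Phi_I(x-v')\|_2^2\le C\beta^2r^3.$$

Consequently, all but $C\beta^2rM$ indices of $I$ satisfy $\langle a_i,x^\star\rangle\ge r/4$ and $\langle a_i,x\rangle\le-r/4$. Each such index with $y_i=-1$ contributes at least $r^2/(16M)$ to $\nu^3$, so at most $16c_1^3rM$ of them have $y_i=-1$.

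For small $\beta$, at least $crM/2$ indices remain. Each contributes at least $r^2/(32M)$ to both $f(x)$ and $Q(x)$. It suffices to require also $c_1\le c/64$. $\square$

## APPENDIX B: CONVERGENCE PROOFS

### A. Lemmas

Consider one iteration of Algorithm 2 and drop the index $s$. Write

$$g=\nabla f(x)=-A^\top(Ax)_-,\quad d=z-x,\quad h=x-x^\star,\quad r=\|h\|_2,\quad\kappa=\langle x,x^\star\rangle.$$

The function $\psi(u)=\|u\|_1+\mu\langle g,u\rangle$ is convex and positively homogeneous. It satisfies $\psi(x)=\|x\|_1+2\mu f(x)$ and $\delta=\psi(x)-\psi(z)$. We measure the descent available in the direction of the signal by

$$\Delta(x)=\kappa\psi(x)-\psi(x^\star)=\kappa\psi(x)-\|x^\star\|_1+\mu\langle(Ax)_-,Ax^\star\rangle.$$

**Lemma 4.**

1) *We have $\delta\ge\frac\tau2\|d\|_2^2$. If $\Delta=\Delta(x)>0$, then also $\delta\ge\frac\Delta4\min\{1,\Delta/(2\tau r^2)\}$.*

2) *If $\tau>\psi(x)$ and $T=\{j:|w_j|>1/2\}$, then $\sum_{j\notin T}|d_j|\le2\delta$.*

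3) *If $x$ is stationary, then $\Delta(x)\le0$.*

*Proof:* 1) For unit $u$,

$$\psi(u)+\tfrac\tau2\|u-x\|_2^2-\tau=\|u\|_1-\langle w,u\rangle.$$

The right side is at least $-\|\mathcal S(w)\|_2$, and it is at least $1-\|w\|_\infty$ when $\mathcal S(w)=0$. In each case $z$ attains the bound, so $z$ is a global minimizer on the sphere, as in [3, Lemma 1]. Thus, for all unit $u$,

$$\delta\ge\tfrac\tau2\|d\|_2^2+\psi(x)-\psi(u)-\tfrac\tau2\|u-x\|_2^2.$$

Taking $u=x$ gives the first claim. For the second, let $t\in[0,1]$, $v=(1-t\kappa)x+tx^\star$, and $u=v/\|v\|_2$. Since $v-x$ is orthogonal to $x$, we have $1\le\|v\|_2\le2$ and $\|u-x\|_2\le\|v-x\|_2\le tr$. Also $\psi(v)\le\psi(x)-t\Delta$ and $\psi(x)>0$, so $\psi(u)\le\psi(x)-t\Delta/2$. Hence $\delta\ge t\Delta/2-\tau t^2r^2/2$. Take $t=\min\{1,\Delta/(2\tau r^2)\}$.

2) Here $\langle w,x\rangle=\tau-2\mu f(x)>\|x\|_1$, so $\mathcal S(w)\ne0$. The vector $p=w-\mathcal S(w)$ has $\|p\|_\infty\le1$ and $\langle p,z\rangle=\|z\|_1$. Substituting $-\mu g=p+\mathcal S(w)-\tau x$ in the definition of $\delta$ gives

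$$\delta=\sum_j\big(|x_j|-p_jx_j\big)+\tfrac12\big(\|\mathcal S(w)\|_2+\tau\big)\|d\|_2^2.$$

Every term is nonnegative. For $j\notin T$ we have $z_j=0$ and $|p_j|\le1/2$, so the $j$-th term is at least $|d_j|/2$.

3) If $p+\mu g=\lambda x$ with $p\in\partial\|x\|_1$, then $\lambda=\psi(x)$. Therefore $\psi(x^\star)\ge\langle p+\mu g,x^\star\rangle=\kappa\psi(x)$. $\square$

In particular, $\zeta_\mu(x^s)$ never increases.

From now on $\alpha\le\alpha_0\le1/16$. The number $\alpha_0$ depends only on $\xi$ and $\eta_2$ and will be decreased finitely many times. No constant in Lemmas 5–8 depends on $\alpha$. We call a scale $\theta\in(0,1]$ *admissible* for $\mu$ if, with $k=\mu^2\theta^4$,

$$K\le\alpha^2k,\qquad\epsilon(k)\le\alpha\theta,\qquad E\le\alpha\theta.\tag{10}$$

In that case

$$\sqrt k=\mu\theta^2,\qquad\sigma\le\alpha\sqrt k\,\theta,\qquad\|x^\star\|_1\le\sqrt K+\sigma\le2\alpha\sqrt k.$$

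Define the gap and its sublevel set by

$$G_\mu(x)=\zeta_\mu(x)-\|x^\star\|_1,\qquad\mathcal L(\mu,\theta)=\{x:\|x\|_2=1,\ G_\mu(x)\le\mu\theta^3\}.$$

Every $x\in\mathcal L(\mu,\theta)$ has $\zeta_\mu(x)\le2\sqrt k$. Splitting off the $K$ largest entries of $x^\star$ gives the standard inequality

$$\|x^\star+u\|_1\ge\|x^\star\|_1+\|u\|_1-2\sqrt K\|u\|_2-2\sigma.\tag{11}$$

In Lemmas 5–7, $\theta$ is admissible for $\mu$, $k=\mu^2\theta^4$, and $x\in\mathcal L(\mu,\theta)$.

**Lemma 5.** *There is an absolute constant $B\ge2$ such that $\|x-x^\star\|_{(k)}\le B\theta$. Moreover, $\mu f(x)\le G_\mu(x)+\mu\theta^3/16$.*

*Proof:* By (11),

$$\|h\|_1+\mu f(x)\le G_\mu(x)+2\alpha\sqrt k\,(r+\theta).\tag{12}$$

If $r\ge3\theta$, the right side is at most $\sqrt k\,r$. Lemma 3 then applies and gives $c_1\mu r^3\le\mu\theta^2r$. In all cases, therefore, $r\le\max\{3,c_1^{-1/2}\}\theta$. Inserting this in (12) proves both claims for small $\alpha$. $\square$

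The next lemma is the central step. It replaces the global Lipschitz constant in [3, Lemma 3] by a multiple of the current scale $\theta$.

**Lemma 6.** *There is $C_1>4$, depending only on $\eta_2$, such that an iteration from $x$ with $\tau\ge C_1\mu\theta$ has $R\ge\eta_2$.*

*Proof:* We may assume $z\ne x$. Put $\lambda=\tau/(\mu\theta)>4$ and $k'=k/(3\alpha)$, so that $\epsilon(k')\le\theta/3$. By Lemma 5, Lemma 2 applies to $x$ with $k'$ and $\rho=B\theta$. For every $u$ and small $\alpha$, it gives

$$\mu|\langle g,u\rangle|\le\mu\|(Ax)_-\|_2\|\Phi_{I(x)}u\|_2\le C\mu\theta^2\|u\|_{(k')}\le C\sqrt k\,\|u\|_2+\tfrac18\|u\|_1.\tag{13}$$

We first show that the trial point stays at scale $\theta$. In the definition of $\delta$, use $\|x\|_1\le\|x^\star\|_1+\|h\|_1$, inequality (11) with $u=h+d$, and (13) with $u=d$. The result is

$$\delta+\tfrac78\|d\|_1\le C\sqrt k\,(\theta+\|d\|_2).$$

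On the other hand, $\delta\ge\frac\tau2\|d\|_2^2\ge\frac{\sqrt k}{2\theta}\|d\|_2^2$. It follows that

$$\|d\|_2\le C\theta,\qquad\delta+\|d\|_1\le C\sqrt k\,\theta.\tag{14}$$

Thus Lemma 2 also applies to $z$, with $k'$ and $\rho=C\theta$.

Next we show that the step is nearly sparse. If $j$ belongs to the set $T$ of Lemma 4, then $\tau|x_j|>1/4$ or $\mu|g_j|>1/4$. The number of indices of the first kind is at most $K+4\tau(\sigma+\|h\|_1)\le C\lambda k$. Suppose there are $m$ of the second kind. Applying (13) to the vector of signs of $g$ on these indices gives $m/4\le C\sqrt{km}+m/8$, so $m\le Ck$. Hence $|T|\le C\lambda k$. Since $\psi(x)\le2\zeta_\mu(x)\le4\mu\theta^2<\tau$, Lemma 4(2) gives

$$\|d\|_1\le C\sqrt{\lambda k}\,\|d\|_2+2\delta.\tag{15}$$

Finally, let $D=f(z)-f(x)-\langle g,d\rangle$, so that $R=1-\mu D/\delta$. The function $t\mapsto t_-^2/2$ has a 1-Lipschitz derivative and vanishes for $t\ge0$. By Lemma 2 and (15),

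$$D\le\tfrac12\|\Phi_{I(x)\cup I(z)}d\|_2^2\le C\theta\|d\|_{(k')}^2\le C\theta\Big((1+\alpha\lambda)\|d\|_2^2+\frac{\alpha\delta^2}k\Big).$$

Now $\mu\theta\|d\|_2^2\le2\delta/\lambda$ by Lemma 4(1), and $\mu\theta\delta/k\le C$ by (14). Therefore $\mu D\le C(\lambda^{-1}+\alpha)\delta$. This is at most $(1-\eta_2)\delta$ when $C_1$ is large and $\alpha_0$ is small. $\square$

**Lemma 7.** *There is $c_2>0$, depending only on $\xi$, such that if $G_\mu(x)>\mu\theta^3/16$ and $\zeta_\mu(x)\le(\frac12-\xi)\mu$, then $\Delta(x)\ge c_2\mu\theta^3$.*

*Proof:* Lemma 5 gives $f(x)\le2\theta^3$, and (10) gives $\nu\le\alpha\theta$. Hence

$$\langle(Ax)_-,Ax^\star\rangle\ge Q(x)-\|(Ax)_-\|_2\,\nu^{3/2}\ge Q(x)-2\alpha\theta^3.$$

We also have $\|\pm x-x^\star\|_1\le3\sqrt k$. Lemma 3, applied with $9k$ in place of $k$, shows that $Q(x)\ge c_1$ if $\kappa\le1/2$ and that $Q(-x)\ge c_1$ if $\kappa\ge-1/2$. There are three cases.

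1) $\kappa\ge1/2$. Since $\psi(x)\ge\zeta_\mu(x)$ and $1-\kappa=r^2/2\le B^2\theta^2/2$,
$$\Delta\ge\kappa G_\mu(x)-(1-\kappa)\|x^\star\|_1-2\alpha\mu\theta^3\ge\big(\tfrac1{32}-B^2\alpha-2\alpha\big)\mu\theta^3.$$

2) $0\le\kappa<1/2$. Dropping the nonnegative term $\kappa\psi(x)$ gives $\Delta\ge(c_1-4\alpha)\mu$.

3) $\kappa<0$. By Lemma 1(3) with $\ell=\lceil k\rceil$, we have $\|Ax\|_2\le2$ and $\langle Ax,Ax^\star\rangle\le\kappa+C\sqrt\alpha$. Since $(Ax)_-=(Ax)_+-Ax$,
$$\langle(Ax)_-,Ax^\star\rangle\ge Q(-x)-2\nu^{3/2}-\kappa-C\sqrt\alpha.$$
Moreover, $\psi(x)\le2\zeta_\mu(x)\le(1-2\xi)\mu$. Therefore
$$\Delta/\mu\ge2\xi|\kappa|+Q(-x)-C\sqrt\alpha\ge\min\{\xi,c_1\}-C\sqrt\alpha.$$

Since $\theta\le1$, each case gives the claim for small $\alpha_0$. $\square$

It remains to count iterations.

**Lemma 8.** *There is $C_2$, depending only on $\xi$ and the parameters of Algorithm 2, with the following property. Suppose that the scales $\vartheta_j=2^{-j}\vartheta_0$, $0\le j\le J$, are admissible for $\mu$, and that $x^0\in\mathcal L(\mu,\vartheta_0)$ satisfies (6). Put $\Lambda=|\log(\tau^0/(\mu\vartheta_0))|$. Then*

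$$G_\mu(x^s)\le\mu\vartheta_J^3/16\qquad\text{for all }s\ge C_2(J+1+\Lambda).$$

*Proof:* In this proof, constants may depend on $\xi$ and the parameters. Suppose that $G_\mu(x^s)>\mu\vartheta_J^3/16$ for all $s<S$. Since the gap never increases, it suffices to show that $S\le C(J+1+\Lambda)$.

For $s<S$, let $j(s)$ be the smallest $j$ with $G_\mu(x^s)>\mu\vartheta_j^3/16$. Then $j(s)$ is nondecreasing and $x^s\in\mathcal L(\mu,\vartheta_{j(s)})$, so Lemmas 5–7 apply at this scale. Put $\bar\tau_s=C_1\mu\vartheta_{j(s)}$. By Lemma 6, an unsuccessful iteration has $\tau^s<\bar\tau_s$. Each of the first $S$ iterations is therefore of exactly one of the following kinds.

1) *Successful, with $\tau^s\le\gamma_4\bar\tau_s$.* Here $\tau^sr^2\le\gamma_4C_1B^2\mu\vartheta_{j(s)}^3$. By Lemmas 4(1) and 7, the gap falls by at least $\eta_1\delta_s\ge c\mu\vartheta_{j(s)}^3$. There are at most $C$ such iterations for each value of $j(s)$, so their number is $S_1\le C(J+1)$.

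2) *$\tau^s>\gamma_4\bar\tau_s$.* Here $\tau^{s+1}\le\gamma_2\tau^s$ by Lemma 6. Consider the nonnegative integer
$$\Big\lceil\frac{\log_+(\tau/(\gamma_4\bar\tau))}{\log(1/\gamma_2)}\Big\rceil,$$
which is initially at most $C(1+\Lambda)$. For fixed $\bar\tau$, an iteration of this kind lowers it by at least one, and an iteration of either other kind leaves it at zero. Each halving of $\bar\tau$ raises it by at most $C$. The number of these iterations is thus $S_2\le C(J+1+\Lambda)$.

3) *Unsuccessful.* Let their number be $S_3$. Only these iterations increase $\tau$, so
$$\tau^0\gamma_3^{S_3}\gamma_1^{S_1+S_2}\le\tau^S\le\max\{\tau^0,\gamma_4C_1\mu\vartheta_0\}.$$
Hence $S_3\le C(S_1+S_2+1+\Lambda)$.

Adding the three bounds completes the proof. $\square$

### B. Proof of Theorem 1

Take $\alpha=\alpha_0$ and

$$\theta_*=\max\big\{E/\alpha,\ (\sqrt K/(\alpha\mu))^{1/2}\big\}.$$

If $\theta_*>1$, both claims are trivial, because unit vectors are at distance at most 2. Otherwise let $J_*$ be the largest $j$ with $2^{-j}\ge\theta_*$.

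Each scale $2^{-j}$ with $0\le j\le J_*$ is admissible. The first and third conditions of (10) hold by the choice of $\theta_*$. The second holds because

$$\epsilon(2^{-4j}\mu^2)\le2^{-4j}(1+4j\log2)\,\epsilon(\mu^2)\le\alpha2^{-j}.$$

By (6), $x^0\in\mathcal L(\mu,1)$. Given $s$, put $\Lambda=|\log(\tau^0/\mu)|$ and $J=\min\{J_*,\lfloor s/C_2-\Lambda\rfloor-1\}$. If $J\ge0$, Lemmas 8 and 5 give $\|x^s-x^\star\|_2\le B2^{-J}$. If $J<0$, this inequality is trivial. Since

$$2^{-J}\le2\theta_*+4\cdot2^{\Lambda-s/C_2},$$

we obtain (7).

Now let $x$ be a stationary point that satisfies (6). Suppose that $G_\mu(x)>\mu2^{-3j}/16$ for some $0\le j\le J_*$, and take the smallest such $j$. Then $x\in\mathcal L(\mu,2^{-j})$, and Lemma 7 gives $\Delta(x)>0$. This contradicts Lemma 4(3). Hence $x\in\mathcal L(\mu,2^{-J_*})$, and Lemma 5 gives $\|x-x^\star\|_2\le2B\theta_*$. $\square$

### C. Proof of Theorem 2

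Take $\xi=1/10$ and $P_0=C_2$. Since $k_0\le\alpha M$, there are at most $2+\log_2M$ stages. Put $b_j=\mu_j\theta_j^3=\sqrt{k_j}\,\theta_j$. From (5) and $k_j\le n/16$,

$$\frac{\theta_{j+1}}{\theta_j}=\frac12\Big(1+\frac{\log2}{\log(en/k_j)}\Big)\in\Big[\frac12,\frac23\Big],\qquad\frac{\mu_{j+1}}{\mu_j}\in[1,3],\qquad\frac{b_{j+1}}{b_j}\in\Big[\frac13,\frac12\Big].$$

If $E>\alpha^3$, then (8) is trivial. Otherwise, since $\theta_0=1$, there is a largest index $J$ with $\theta_J\ge\alpha^{-3}E$. It satisfies $\theta_J\le2\alpha^{-3}E$ and $J\le3\log(1/E)$. For $j\le J$,

$$\epsilon(k_j)=\alpha\theta_j\ge\alpha^{-2}\epsilon(K)\ge\epsilon(K/\alpha^2).$$

Thus $k_j\ge K/\alpha^2>1$. As $k_j=\mu_j^2\theta_j^4$, the scale $\theta_j$ is admissible for $\mu_j$.

We next check the starting point. Since $\mu_0=\sqrt{k_0}\ge10$, the vector $u$ of step S0 has $\|u\|_1\le\mu_0/10$. We have $f(u)+f(-u)=\frac12\|\Phi u\|_2^2$, so Lemma 1(3) with $\ell=\lceil\mu_0^2\rceil$ gives

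$$\min_\pm\ \zeta_{\mu_0}(\pm u)/\mu_0\le\tfrac1{10}+\tfrac14+C\sqrt\alpha\le\tfrac25.\tag{16}$$

The quantity $\zeta_\mu(x)/\mu$ increases neither during RSS-inner nor when $\mu$ is raised. Hence every stage starts from a point that satisfies (6). Also, whenever $\hat x$ passes the verification at the end of stage $j$,

$$G_{\mu_{j+1}}(\hat x)=G_{\mu_j}(\hat x)+(\mu_{j+1}-\mu_j)f(\hat x)\le G_{\mu_j}(\hat x)+b_j/4.\tag{17}$$

We claim that each stage $j\le J$ is reached and starts in $\mathcal L(\mu_j,\theta_j)$. For $j=0$ this follows from (16). Suppose that it holds for $j$. Lemma 8, with the single scale $\theta_j$ and $\Lambda=0$, shows that the stage ends with $G_{\mu_j}(\hat x)\le b_j/16$. Lemma 5 then gives $f(\hat x)\le\theta_j^3/8$. Since $k_j>1$, the algorithm continues, and (17) gives $G_{\mu_{j+1}}(\hat x)\le5b_j/16\le b_{j+1}$. This proves the claim.

The stages after $J$ need not be admissible, but each is entered only after a successful verification. By (17) and monotonicity, every iterate $x$ of a stage $j>J$ satisfies

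$$G_{\mu_J}(x)\le G_{\mu_j}(x)\le\frac{b_J}{16}+\frac14\sum_{i\ge J}b_i\le b_J.$$

Thus all iterates from the start of stage $J$ onward, including the output, lie in $\mathcal L(\mu_J,\theta_J)$. Lemma 5 bounds their error by $B\theta_J$. Lemma 2, with $k=k_J$ and $\rho=B\theta_J$, bounds their number of violated constraints by $C\theta_JM$. Since $\theta_J\le2\alpha^{-3}E$ and stage $J$ starts after $JP$ iterations, the theorem follows. $\square$

### D. Proof of Proposition 1

1) Let $\phi_j$ be the columns of $\Phi$. For $j\ge2$, the vector $Ae_j$ has independent $\mathcal N(0,1/M)$ entries. By Gaussian tail bounds, Bernstein's inequality, and a union bound, with probability tending to one,

$$\|\phi_1\|_2^2=1+o(1),\qquad\mu\max_{j\ge2}|\langle\phi_j,\phi_1\rangle|<1,\qquad\max_{j\ge2}|f(\pm e_j)-\tfrac14|=o(1).$$

At $x=-e_1$ we have $f(x)=\frac12\|\phi_1\|_2^2$ and $g=-\Phi^\top\phi_1$. This gives the stated objective value. It also gives $|w_j|<1$ for $j\ge2$, so for every $\tau$ the trial point is a signed coordinate vector.

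If $z=-e_1$, the iterate does not move. If $z=e_1$, then $\delta=2\mu\|\phi_1\|_2^2$ and $R=1/4$. If $z=\pm e_j$ with $j\ge2$, then $\delta=(1+o(1))\mu$ and $R=1/4+o(1)$. In the last two cases the trial point is rejected.

2) Take $y=\operatorname{sgn}(\Phi x^\star)$, so that $E=\epsilon(K)$. Since $\|x'-x^\star\|_{(K)}\le3\rho$, Lemma 2 gives $\|(Ax')_-\|_2\le C\rho^{3/2}$. Set $\omega_i=y_i\big(((Ax')_i)_-+t\big)$ with $t=\rho^{3/2}/\sqrt M$. Then $\|\omega\|_2\le C\rho^{3/2}$, and $y_i(\Phi x'+\omega)_i\ge t>0$ for all $i$. $\square$
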